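# The Deterministic Complexity of Price Adjustment in Cobb-Douglas Economies

Claude

*Autonomous unpublished manuscript*

**Abstract**

An auctioneer faces an unknown Cobb-Douglas exchange economy with $m$ consumers and $n$ commodities. He announces prices by an arbitrary deterministic rule and observes aggregate demand exactly. We show that the worst-case number of observations needed to reduce the value of excess demands and supplies to $\varepsilon$ is $\min\{1/\varepsilon,m,\sqrt n\}$, up to factors polylogarithmic in $n/\varepsilon$. With enough consumers, the averaged power method tâtonnement is optimal up to a constant factor for nearly $\sqrt n$ rounds. A different mechanism needs only $O(\sqrt n\log^3(n/\varepsilon))$ observations, without any connectivity assumption. For a fixed number $k$ of observations, at least $k+2$ consumers and $n\to\infty$, we also find the exact minimax errors. They are $2/(k+1)$ for excess demand and $2(1-\pi)^k$ for prices, where $\pi$ is the measure of pairwise connectivity. The two power method tâtonnements attain them.

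**Keywords:** exchange economy, Cobb-Douglas utility, tâtonnement, power method, oracle complexity, stochastic matrix

**JEL Classification codes:** C6, D5

## 1 Introduction

The appeal of tâtonnement lies in how little the auctioneer has to know. He sees neither tastes nor endowments, only the total demand at the prices he calls. For arbitrary economies this is not enough. Saari and Simon (1978) show that universally effective mechanisms require much more information, and Papadimitriou and Yannakakis (2010) rule out universally fast price adjustment. Under gross substitutability, efficient procedures are given by Codenotti et al. (2005), Cole and Fleischer (2008) and Bei et al. (2019).

Cobb-Douglas economies are the basic test case. Their equilibrium prices are stationary vectors of a stochastic matrix, which Eaves (1985) computes from the individual data. Shikhman et al. (2017) observe that one look at aggregate demand yields one product with this matrix, so that the power method is a tâtonnement. Using Nesterov and Nemirovski (2015), they prove that its error decreases like $(1-\pi)^k$, where $\pi$ measures pairwise connectivity. They also study an averaged version. Since $n$ observations reveal the whole matrix, the auctioneer seems to have two options: iterate slowly, or learn everything.

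This paper asks what the best deterministic auctioneer can guarantee. We allow him unlimited memory and computation, and he may use the history of all markets to set each price. There are three results.

1. When commodities are sufficiently numerous and there are at least $k+2$ consumers, no mechanism with $k$ observations improves the guarantees of the power method tâtonnements, not even by a constant factor (Theorem 2).
2. The averaged tâtonnement stays optimal up to a constant factor for $k$ up to order $\sqrt n/\log^{5/2}n$, provided there are at least $k+4$ consumers (Theorem 3).
3. This range is sharp up to logarithms. In every Cobb-Douglas economy, $O(\sqrt n\log^3(n/\varepsilon))$ observations clear the markets to accuracy $\varepsilon$ (Theorem 5).

Together they determine the number of observations up to logarithmic factors (Theorem 1). The same statements hold for computing a stationary distribution of a Markov chain deterministically from products $v\mapsto Av$. For this problem we know of no earlier lower bound of this kind, and of no earlier upper bound that is both sublinear in $n$ and polylogarithmic in $1/\varepsilon$.

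The closest lower bounds come from numerical analysis. Nemirovsky (1992) proves the optimality of Krylov methods for linear equations by a resisting oracle, and Park and Ryu (2022) find the exact complexity of nonexpansive fixed point problems in Hilbert space. Simchowitz (2018) and Chewi et al. (2023) treat randomized methods. These arguments use invariance under rotations, which stochastic matrices lack. Contreras and Cominetti (2023) obtain sharp bounds in normed spaces, but only for Mann-type averaging schemes. We keep the idea of a resisting oracle and replace rotations by redistributions of endowments.

The closest upper bounds are the fast algorithms of Cohen et al. (2016a) and Ahmadinejad et al. (2019). They read the entries of the matrix, which an auctioneer cannot do. We borrow their scheme of alternately rescaling the matrix and reducing a shift.

Section 2 defines price mechanisms and states the main theorem. Section 3 gives the lower bounds, and Section 4 the faster mechanism. The longer proofs are in the Appendix.

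**Notation.** Vectors are columns, $x(j)$ is the $j$-th component of $x$, and $e$ is the vector of ones. We write $x\cdot y$ for the scalar product and $x\circ y$ for the componentwise product. Inequalities are componentwise, except that $\preceq$ is the order of positive semidefinite matrices. A probability vector is a vector $x\ge0$ with $e\cdot x=1$, and $\Delta$ is the set of positive probability vectors. The Frobenius norm is $\|\cdot\|_F$. The letters $c,C,C_0,C_1,\dots$ denote positive absolute constants.

## 2 Cobb-Douglas economies and price mechanisms

There are $n\ge2$ commodities. Consumer $i$ has a nonzero endowment $\omega_i\ge0$ and the utility $\prod_jx(j)^{\alpha_i(j)}$, where the *taste* $\alpha_i$ is a probability vector. Every commodity is desired by somebody. Total supplies are positive and known, and we choose units so that $\sum_i\omega_i=e$.

At prices $p\in\Delta$, consumer $i$ spends the share $\alpha_i(j)$ of his income $\omega_i\cdot p$ on commodity $j$. Aggregate demand $x(p)$ therefore satisfies

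$$p\circ x(p)=Ap,\qquad A:=\sum_i\alpha_i\omega_i^T. \tag{1}$$

The matrix $A$ is column-stochastic and has no zero row. Equilibrium prices are the vectors $p^*\in\Delta$ with $Ap^*=p^*$. The *imbalance* at $p$ is the total value of excess demands and excess supplies,

$$Z(p):=\|p\circ(x(p)-e)\|_1=\|Ap-p\|_1 .$$

The measure of pairwise connectivity is

$$\pi(A):=\min_{j,j'}\sum_l\min\{A_{lj},A_{lj'}\}.$$

Following Shikhman et al. (2017), an economy is *regular* if $A$ is irreducible and $\pi(A)>0$. We call it *fully connected* if all entries of $A$ are positive, which implies regularity. A regular economy has a unique equilibrium $p^*$.

We use the inequality $\|Ah\|_1\le(1-\pi(A))\|h\|_1$, valid whenever $e\cdot h=0$ (Nesterov and Nemirovski, 2015). For a regular economy it gives

$$Z(p)\ge\pi(A)\,\|p-p^*\|_1 . \tag{2}$$

**Definition 1 (Price mechanism)** *A mechanism with $k$ observations is a deterministic rule producing $v_0,\dots,v_k\in\Delta$, where $v_t$ is an arbitrary function of $x(v_0),\dots,x(v_{t-1})$. Its output is $\hat p:=v_k$.*

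**Definition 2 (Complexity)** *Consider economies with $n$ commodities and at most $m$ consumers.*

*(i) $N(m,n,\varepsilon)$ is the least $k$ for which some mechanism with $k$ observations achieves $Z(\hat p)\le\varepsilon$ in all of them.*

*(ii) $N^*(m,n,\pi,\varepsilon)$ is the least $k$ for which some such mechanism achieves $\|\hat p-p^*\|_1\le\varepsilon$ in all those that are regular with $\pi(A)\ge\pi$.*

The mechanism may depend on all the listed parameters. The tâtonnements of Shikhman et al. (2017) are the following mechanisms with $k$ observations, started at any $p_0\in\Delta$:

$$p_k=A^kp_0, \tag{T1}$$

$$\bar p_k=\frac{p_0+\dots+p_k}{k+1}. \tag{T2}$$

Their standard guarantees are as follows.

**Lemma 1 (Power method guarantees)**

*(a) In a regular economy, $\|p_k-p^*\|_1\le2(1-\pi(A))^k$.*

*(b) In every economy, $Z(\bar p_k)\le2/(k+1)$.*

*(c) With at most $m$ consumers, the first $m+1$ observations determine all $p_k$ and $\bar p_k$.*

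**Proof:** Part (a) follows from the contraction inequality. Part (b) follows from $A\bar p_k-\bar p_k=(p_{k+1}-p_0)/(k+1)$. For (c), the rank of $A$ is at most $m$, so $p_1,\dots,p_{m+1}$ are linearly dependent. Hence the span of $p_0,\dots,p_m$ is invariant under $A$, and the action of $A$ on it has been observed. $\square$

**Theorem 1 (Complexity of price adjustment)** *For $m\ge1$, $n\ge2$, $0<\varepsilon\le1/5$ and $0<\pi<1$,*

$$\left\lfloor c\min\Big\{\frac1\varepsilon,\ m,\ \frac{\sqrt n}{\log^{5/2}n}\Big\}\right\rfloor\le N(m,n,\varepsilon)\le C\min\Big\{\frac1\varepsilon,\ m,\ \sqrt n\log^3\frac n\varepsilon\Big\},$$

$$\left\lfloor c\min\Big\{\frac1\pi,\ m,\ \frac{\sqrt n}{\log^{5/2}n}\Big\}\right\rfloor\le N^*(m,n,\pi,\varepsilon)\le C\min\Big\{\frac1\pi\log\frac1\varepsilon,\ m,\ \sqrt n\log^3\frac n{\pi\varepsilon}\Big\}.$$

*The lower bounds hold even if the economy is known to be fully connected.*

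**Proof:** See Appendix.

**Remark 1 (Scope)** Theorem 1 counts exact observations of demand. It does not count arithmetic operations, and it leaves the logarithmic factors undetermined. The lower bounds concern deterministic mechanisms only. Randomization can be very powerful in related problems, as Jambulapati et al. (2018) show for the recovery of symmetric Laplacians. For deterministic mechanisms, the lower bound on $N$ passes to every larger class of economies, such as those with gross substitutes.

## 3 Optimality of power method tâtonnements

The hard economies resemble a chain. Consumer $0$ spends on commodities owned by consumer $1$, who spends on those of consumer $2$, and so on. We choose the links one at a time in response to the auctioneer's calls. The unassigned endowment stays in a pool $\psi$, whose owners look like a single consumer at all prices called so far.

**Definition 3 (Relay)** *Fix $\lambda\in(0,1)$ and put $\eta=1-\lambda$. A relay starts with $\psi=e$ and has rounds $t=0,\dots,k$. In round $t$ it receives $v_t$, sets $\mathcal V_t=\operatorname{span}\{e,v_0,\dots,v_t\}$, and takes three steps.*

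*(i) Split: create $\phi_t:=\eta\psi$ and replace $\psi$ by $\lambda\psi$.*

*(ii) Redistribute: change each of $\phi_0,\dots,\phi_t,\psi$ by a vector orthogonal to $\mathcal V_t$, keeping them nonnegative with sum $e$.*

*(iii) Choose a probability vector $\nu_{t+1}$. If $t\ge1$, it must satisfy $\lambda\nu_{t+1}\le\nu_t$, and we put $\mu_t:=(\nu_t-\lambda\nu_{t+1})/\eta$.*

*With the vectors as they stand at the end of round $t$, define*

$$P_t:=\sum_{s<t}\mu_{s+1}\phi_s^T+\nu_{t+1}(\phi_t+\psi)^T. \tag{3}$$

Each $\mu_t$ is a probability vector, so $P_t$ is column-stochastic.

**Lemma 2 (Consistency)** *At the end of round $t$, every $v\in\mathcal V_t$ satisfies*

$$\phi_t\cdot v=\eta\,(\phi_t+\psi)\cdot v,\qquad\psi\cdot v=\lambda\,(\phi_t+\psi)\cdot v. \tag{4}$$

*Moreover, $e\cdot\psi=\lambda^{t+1}n$ and $e\cdot\phi_s=\eta\lambda^sn$ for $s\le t$. Finally, $P_{t'}v=P_tv$ for all $t'\ge t$ and $v\in\mathcal V_t$.*

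**Proof:** Identity (4) holds after the split, and redistribution preserves scalar products with $\mathcal V_t$. The totals follow by induction, since $e\in\mathcal V_t$.

Let $v\in\mathcal V_t$ and $a=(\phi_t+\psi)\cdot v$. After round $t+1$ the numbers $\phi_s\cdot v$, $s\le t$, are unchanged, and $(\phi_{t+1}+\psi)\cdot v=\lambda a$. So the last term $a\nu_{t+1}$ of $P_tv$ is replaced by $\eta a\mu_{t+1}+\lambda a\nu_{t+2}$, which equals it. $\square$

We play a relay against a mechanism as follows. Fix $\pi\in(0,1)$, and choose $\zeta\in\Delta$ at the end of round $0$. In each round $t<k$, report the demand $x$ given by $v_t\circ x=(1-\pi)P_tv_t+\pi\zeta$. The last round is played with the output $v_k=\hat p$.

By Lemma 2, all reports are correct for

$$A=(1-\pi)P_k+\pi\zeta e^T. \tag{5}$$

By (1) and (3), this is the matrix of an economy with $k+2$ consumers. It is fully connected, and $\pi(A)\ge\pi$. Since the mechanism is deterministic, it outputs $\hat p$ in this fixed economy.

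**Theorem 2 (Optimality I)** *Fix $k\ge0$, $\pi\in(0,1)$ and $\delta>0$. If $n$ is sufficiently large, then for every mechanism with $k$ observations:*

*(a) some fully connected economy with $k+2$ consumers and $\pi(A)\ge\pi$ has $\|\hat p-p^*\|_1\ge2(1-\pi)^k-\delta$;*

*(b) some fully connected economy with $k+2$ consumers has $Z(\hat p)\ge2/(k+1)-\delta$.*

**Proof:** See Appendix.

Thus the bounds of Lemma 1(a) and (b) are the exact minimax errors as $n\to\infty$.

The proof of Theorem 2 needs very many commodities. To work with $n$ close to $k^2$ we take $\eta$ of order $1/k$. The pool must then keep its spending almost entirely to itself: the leak $1-\psi\cdot\nu_{k+1}$ has to be a small multiple of $\eta$.

The obstacle is that commodities get divided between the pool and earlier consumers. Solving the linear conditions of a round directly divides up to $k+2$ commodities. This gives about $k^2$ divided commodities in all, whereas we can afford only about $n/k$. We therefore return to divided commodities repeatedly and settle most of them at each visit.

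For the rest of this section put

$$T=k+1,\qquad\eta=\frac1{10T},\qquad\gamma=10^{-4},\qquad H=1+\lfloor\log_2T\rfloor .$$

Note that $\lambda^T\ge0.9$.

**Lemma 3 (Review of divided commodities)** *Let $n\ge T$ be sufficiently large, $t<T$ and $1\le2^l\le T$. Let $\mathcal V\subset\mathbb R^n$ be a subspace containing $e$, of dimension at most $T+1$. Let $f_0,\dots,f_t\in\mathbb R^n$, and let $X$ be a set of commodities. Suppose each $j\in X$ has an integer start $r_j\in[0,t+1-2^l]$ with*

$$f_s(j)=0\quad(s<r_j),\qquad\eta/2\le f_s(j)\le2\eta\quad(r_j\le s\le t). \tag{6}$$

*Then there are a set $O\subset X$ and vectors $f'_0,\dots,f'_t$, equal to $f_0,\dots,f_t$ outside $X$, such that:*

*(a) $|O|\le2\gamma|X|+C_12^{-l}T^2\log^4n$;*

*(b) for $j\in X\setminus O$, the numbers $f'_0(j),\dots,f'_t(j)$ are nonnegative and their sum is $0$ or $1$;*

*(c) for $j\in O$, we have $f'_s(j)=0$ if $s<r_j$, and $|f'_s(j)-f_s(j)|\le\eta/(10H)$ otherwise;*

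*(d) the orthogonal projection of each $f'_s-f_s$ onto $\mathcal V$ has Euclidean norm at most $4n^{-4}$.*

**Proof:** See Appendix.

The proof uses two ideas from matrix sampling. One is the reweighting of influential rows by Cohen et al. (2015). The other is the determinant count for online row sampling by Cohen et al. (2016b).

**Lemma 4 (Relay with a small leak)** *If $n\ge C_2T^2\log^5n$, then against any sequence of calls a relay can be played so that, at the end,*

$$\psi\cdot\nu_T\ge1-\frac\eta{30},\qquad\nu_T\le\frac e{0.9\,n}.$$

**Proof:** See Appendix.

**Theorem 3 (Optimality II)** *Let $n\ge C_3(k+1)^2\log^5n$. For every mechanism with $k$ observations there is a fully connected economy with $k+4$ consumers in which*

$$\pi(A)\ge\frac1{100(k+1)},\qquad\|\hat p-p^*\|_1>\frac15,\qquad Z(\hat p)>\frac1{500(k+1)}.$$

**Proof:** See Appendix.

## 4 Acceleration beyond the power method

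Every vector in $\mathbb R^n$ is a linear combination of $e$ and one element of $\Delta$. After one observation at $e/n$, the auctioneer can therefore obtain any product $Av$ from one further observation.

A product supplies one linear measurement of every row of $A$ at once. We use about $\sqrt n$ products to learn the concentrated part of each row. What remains is spread out, and a Krylov method deals with it in about $\sqrt n$ more products. The measurements come from a classical result.

**Theorem 4 (Euclidean sections, Kashin (1977), Garnaev and Gluskin (1984))** *For $1\le s\le n$ there is an $s\times n$ matrix whose kernel vectors $h$ satisfy*

$$\|h\|_2\le C\sqrt{\frac{1+\log(n/s)}s}\;\|h\|_1 .$$

Put $g=\lceil\sqrt n\rceil$. By Theorem 4 we can fix a matrix $\Gamma$ with $O(g\log n)$ rows, one of them $e^T$, such that

$$\Gamma h=0\quad\Longrightarrow\quad\|h\|_2\le\frac{\|h\|_1}{\sqrt{8g}}. \tag{7}$$

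If the required number of rows exceeds $n$, use the identity matrix together with $e^T$.

The next lemma adapts the null space argument of compressed sensing (Cohen et al., 2009). Its point is that the estimate falls short in total mass by an amount $\tau$ that also controls its error.

**Lemma 5 (Row estimate)** *Let $a\ge0$. From $\Gamma a$ one can compute, by a linear program, a vector $b\ge0$ such that*

$$\tau:=e\cdot a-e\cdot b\ge0,\qquad\|a-b\|_2\le\frac{3\tau}{\sqrt g}.$$

**Proof:** See Appendix.

We also need a form of the superlinear convergence of the minimal residual method (cf. Moret, 1997).

**Lemma 6 (Minimal residuals)** *Let $\|F\|_F^2\le\rho$ and $\|(I-F)^{-1}\|_2\le K$, with $K\ge1$. Given a vector $b$, at most $t$ products with $F$ suffice to find $y$ with*

$$\|b-(I-F)y\|_2\le K^{4\rho}\Big(\frac{4\rho}t\Big)^{t/2}\|b\|_2 .$$

**Proof:** See Appendix.

**Theorem 5 (Accelerated mechanism)** *For $0<\varepsilon\le1/5$ there is a mechanism with at most $C\sqrt n\log^3(n/\varepsilon)$ observations whose output satisfies, in every Cobb-Douglas economy with $n$ commodities,*

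$$x(\hat p)\le(1+\varepsilon/2)\,e\qquad\text{and}\qquad Z(\hat p)\le\varepsilon .$$

**Proof:** See Appendix.

**Remark 2 (Comparison with T1 and T2)** Theorem 5 bounds the excess demand for every commodity, however cheap it is. Take $\varepsilon=n^{-a}$ with fixed $a\ge1$, and $m\ge n$. The guarantees for T2 and for learning $A$ then require at least $n$ observations, while Theorem 5 requires $O(\sqrt n\log^3n)$.

The gain comes at the cost of simplicity. The mechanism is centralized, and it uses a matrix $\Gamma$ that depends only on $n$ but for which we give no explicit formula. In T1 and T2 each price responds to its own market only. Theorem 3 shows that, with enough consumers, coordination improves the worst-case imbalance of T2 by at most a constant factor during the first $c\sqrt n/\log^{5/2}n$ rounds.

## Appendix

**Proof of Theorem 1:** The upper bounds follow from Lemma 1 and Theorem 5. For $N^*$, apply Theorem 5 with accuracy $\pi\varepsilon$ and use (2).

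For the lower bound on $N$, put

$$T=\left\lfloor\min\Big\{\frac1{500\varepsilon},\ \frac m4,\ \sqrt{\frac n{C_3\log^5n}}\Big\}\right\rfloor .$$

If $T=0$ there is nothing to prove. Otherwise apply Theorem 3 with $k=T-1$. Its economy has $T+3\le m$ consumers and $Z(\hat p)>\varepsilon$, so $N\ge T$. For $N^*$, replace $1/(500\varepsilon)$ by $1/(100\pi)$. $\square$

**Proof of Theorem 2:** Fix a small $\lambda$, and let $\psi_t$ denote the pool at the beginning of round $t$, so that $\psi_0=e$. In round $t$ choose $\psi_{t+1}$ to be a vertex of the polytope

$$\{y:\ 0\le y\le\psi_t,\ \ y-\lambda\psi_t\perp\mathcal V_t\},$$

which contains $\lambda\psi_t$. Put $\phi_t=\psi_t-\psi_{t+1}$ and $\nu_{t+1}=\psi_{t+1}/(\lambda^{t+1}n)$, and leave the earlier $\phi_s$ unchanged. This is a relay, with $\mu_s=\phi_s/(\eta\lambda^sn)$. Take $\zeta=\eta\nu_1+\lambda e/n$ in (5).

A vertex has at most $k+2$ coordinates strictly between their bounds. Hence all the $\psi_t$ take only the values $0$ and $1$ outside a set of at most $(k+1)(k+2)$ commodities. This set has mass $o(1)$ under every $\mu_s$ and $\nu_s$ as $n\to\infty$, uniformly over mechanisms. Therefore $\psi_t\cdot\mu_s$ and $\psi_t\cdot\nu_s$ equal $1-o(1)$ whenever $s\ge t$. By (3), every probability vector $p$ satisfies

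$$\psi_{t+1}\cdot P_kp\ge\psi_t\cdot p-o(1),\qquad t=0,\dots,k. \tag{8}$$

We also use that $\|h\|_1\ge2f\cdot h$ whenever $e\cdot h=0$ and $0\le f\le e$.

(a) From $p^*=Ap^*$ and (8) with $t=0$,

$$\psi_1\cdot p^*\ge(1-\pi)+\pi\eta-o(1)\ge\eta-o(1).$$

Applying (8) for $t=1,\dots,k$ gives $\psi_{k+1}\cdot p^*\ge\eta(1-\pi)^k-o(1)$. On the other hand, $\psi_{k+1}\cdot\hat p\le\lambda$ by (4). Thus

$$\|\hat p-p^*\|_1\ge2\eta(1-\pi)^k-2\lambda-o(1).$$

Choose $\lambda$ small and then $n$ large.

(b) Put $a_t=\phi_t\cdot\hat p$. By (4), $a_0+\dots+a_{k-1}+a_k/\eta=1$, so some $a_t$ is at least $1/(k+1/\eta)$. By (8), $\psi_{t+1}\cdot(P_k\hat p-\hat p)\ge a_t-o(1)$. Since $\|A\hat p-P_k\hat p\|_1\le2\pi$,

$$Z(\hat p)\ge\frac2{k+1/\eta}-2\pi-o(1).$$

In this part the parameter $\pi$ of (5) is ours to choose. Take $\lambda$ and $\pi$ small, and then $n$ large. $\square$

**Proof of Lemma 3:** Let $d=\dim\mathcal V$. Take a matrix whose columns are an orthonormal basis of $\mathcal V$, and let $y_j\in\mathbb R^d$ be its $j$-th row, written as a column. Then $\sum_jy_jy_j^T=I$, and the projection of a vector $h$ onto $\mathcal V$ has norm $\|\sum_jh(j)y_j\|_2$. Each $y_j$ is nonzero because $e\in\mathcal V$. Put

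$$\theta=n^{-10},\qquad\Lambda=C_0\log^3n,\qquad\sigma=\frac{\eta2^l}\Lambda .$$

For $C_0$ large we have $\sigma\le1/\Lambda\le\gamma/2$.

*Step 1: weights.* Number the elements of $X$ as $1,\dots,|X|$ in order of nondecreasing start. Set $M_0=\theta I$ and

$$w_j=\min\Big\{1,\ \frac\sigma{y_j^TM_{j-1}^{-1}y_j}\Big\},\qquad M_j=M_{j-1}+w_jy_jy_j^T .$$

Since the matrices $M_j$ increase,

$$w_i\,y_i^TM_j^{-1}y_i\le\sigma\qquad(i\le j). \tag{9}$$

Call $j$ *heavy* if $w_j<1$. For heavy $j$ we have $\det M_j=(1+\sigma)\det M_{j-1}$. As $M_j\preceq2I$, the number of heavy commodities is at most

$$\frac{d\log(2/\theta)}{\log(1+\sigma)}\le C_12^{-l}T^2\log^4n .$$

*Step 2: the set $O$.* Put all heavy commodities in $O$, and each other element of $X$ independently with probability $\gamma$. By Markov's inequality, (a) holds with probability at least $1/2$. Define

$$G_j=\theta I+\sum_{i\le j,\ i\in O}w_iy_iy_i^T .$$

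We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Consider a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $\sigma$, whose expectation is $\succeq\gamma I$. The bound says that its least eigenvalue is below $\gamma/2$ with probability at most $d\exp(-\gamma/(8\sigma))$.

By (9) this applies to $M_j^{-1/2}G_jM_j^{-1/2}$, after the constant term is cut into small pieces. A union bound over $j$ shows that, for $C_0$ large, we can fix $O$ satisfying (a) and

$$G_j\succeq\frac\gamma2M_j\qquad\text{for all }j. \tag{10}$$

*Step 3: rounding.* For $j\in X\setminus O$ put $q_j=\sum_sf_s(j)$. By (6), $\eta2^l/2\le q_j\le1/5$. Draw independent $\xi_j\in\{0,1\}$ with mean $q_j$, and set

$$f'_s(j)=\xi_jf_s(j)/q_j .$$

This gives (b). For fixed $s$, the changes $z_j=f'_s(j)-f_s(j)$ are independent and centered, with

$$|z_j|\le4\cdot2^{-l},\qquad\mathbb E z_j^2\le f_s(j)^2/q_j\le8\eta2^{-l}. \tag{11}$$

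*Step 4: compensation.* Fix $s$. The commodities of $X$ with $r_j\le s$ form an initial segment $J$ of our numbering. Let $M$ and $G$ be the matrices of Steps 1 and 2 for this segment. For $i\in J\cap O$ and $j\in J\setminus O$ put $\kappa_{ij}=w_iy_i^TG^{-1}y_j$, and set

$$f'_s(i)=f_s(i)-\sum_{j\in J\setminus O}\kappa_{ij}z_j .$$

For $i\in O\setminus J$ set $f'_s(i)=0$.

Recall that $w_j=1$ outside $O$. From (9), (10) and the Cauchy-Schwarz inequality,

$$|\kappa_{ij}|\le\frac{2\sigma}\gamma,\qquad\sum_{j\in J\setminus O}\kappa_{ij}^2\le w_i^2\,y_i^TG^{-1}MG^{-1}y_i\le\frac{4\sigma}{\gamma^2}.$$

By (11), $f'_s(i)-f_s(i)$ is then a sum of independent centered terms. Each is at most $8\eta/(\gamma\Lambda)$ in modulus, and their total variance is at most $32\eta^2/(\gamma^2\Lambda)$. Bernstein's inequality gives

$$\mathbb P\Big(|f'_s(i)-f_s(i)|>\frac\eta{10H}\Big)\le2\exp\Big(-\frac{c\gamma^2\Lambda}{H^2}\Big).$$

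Since $H=O(\log n)$, this is below $n^{-3}$ for $C_0$ large. There are at most $n^2$ pairs $(s,i)$, so some outcome satisfies (c).

It remains to check (d). Put $b=\sum_{j\in J\setminus O}z_jy_j$. Then

$$\sum_j\big(f'_s(j)-f_s(j)\big)y_j=b-(G-\theta I)G^{-1}b=\theta G^{-1}b .$$

We have $G\succeq\theta I$, and $\|G^{-1/2}y_j\|_2^2\le2\sigma/\gamma\le1$ for $j\in J\setminus O$. Hence

$$\|\theta G^{-1}b\|_2\le\sqrt\theta\sum_j|z_j|\le4n^{-4}.\qquad\square$$

**Proof of Lemma 4:** We first construct draft vectors $\tilde\phi_s,\tilde\psi$ whose redistributions are nearly orthogonal to $\mathcal V_t$, and then correct them. Taking $C_2$ large ensures that $n$ is large.

*Step 1: the draft.* The draft vectors are nonnegative, sum to $e$, and are split as in Definition 3. Each commodity is either closed or open.

- A *closed* commodity has $\tilde\psi(j)=0$ and is never changed again.
- An *open* commodity has a start $r_j$, and the vectors $f_s=\tilde\phi_s$ satisfy (6) at $j$. Its *age* in round $t$ is $t+1-r_j$.

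Initially $\tilde\psi=e$, and all commodities are open with start $0$.

After the split in round $t$, hold a *review of level $l$* for each $l\ge0$ such that $2^l$ divides $t+1$. The review applies Lemma 3 to $\mathcal V_t$, the vectors $\tilde\phi_s$, and the set $X$ of open commodities with age in $[2^l,2^{l+1})$. It then redefines $\tilde\psi=e-\sum_s\tilde\phi_s$. There are three outcomes.

- A commodity in $X\setminus O$ whose entries sum to $1$ becomes closed.
- A commodity in $X\setminus O$ whose entries sum to $0$ stays open and receives the new start $t+1$.
- A commodity in $O$ *survives* the review and keeps its start.

While a commodity keeps its start, it is reviewed exactly once as its age runs through $[2^l,2^{l+1})$. It is therefore reviewed at most $H$ times with that start.

We verify (6) by induction. It implies $\tilde\psi(j)\ge1-2\eta T=0.8$ for open $j$. So a split creates an entry in $[0.8\eta,\eta]$. By Lemma 3(c), this entry changes by at most $\eta/10$ in total while the commodity survives. Thus (6) is preserved.

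*Step 2: little mass is divided.* Let $S_l$ be the largest number of survivors of any review of level $l$, and put $R=C_1T^2\log^4n$. For $l\ge1$, every commodity entering a review of level $l$ has survived a review of level $l-1$ held either $2^{l-1}$ or $2^l$ rounds earlier. Lemma 3(a) gives

$$S_0\le2\gamma n+R,\qquad S_l\le4\gamma S_{l-1}+2^{-l}R .$$

For $C_2$ large we have $HR\le\gamma n$. Multiplying by $2^l$ and summing,

$$\sum_l2^lS_l\le\frac{2\gamma n+HR}{1-8\gamma}\le\frac n{1200}.$$

At the end of any round, consider an open commodity of positive age, and let $l$ be the level of its latest review. Its age is less than $2^{l+2}$, since otherwise it would have been reviewed again. Its age at that review was at least $2^l$. So it survived one of the last three reviews of level $l$, and its entries sum to at most $8\eta2^l$. Open commodities of age zero have only zero entries. Therefore

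$$\sum_{j\text{ open}}\big(1-\tilde\psi(j)\big)\le24\eta\sum_l2^lS_l\le\frac{\eta n}{50}. \tag{12}$$

*Step 3: exact orthogonality.* Run a second family of vectors with the same splits and the same changes, but subtract from each change its projection onto the current $\mathcal V_t$. This family also sums to $e$, and its redistributions are exactly orthogonal.

Consider the sum of the Euclidean distances between corresponding vectors of the two families. A split preserves this sum. By Lemma 3(d), a review increases it by at most $8Tn^{-4}$. There are at most $2T$ reviews, so the sum never exceeds $16T^2n^{-4}\le n^{-3}$. In particular, at the end of round $t$,

$$|e\cdot\tilde\psi-\lambda^{t+1}n|\le n^{-2}. \tag{13}$$

A third family is obtained by never redistributing. Its vectors are $\eta\lambda^se$ and $\lambda^{t+1}e$, so all their entries are at least $0.9\eta$.

Define the actual vectors $\phi_s,\psi$ as the combination of the second family, with weight $1-1/n$, and the third, with weight $1/n$. They are nonnegative because $0.9\eta/n\ge n^{-3}$. Hence they obey steps (i) and (ii) of Definition 3.

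*Step 4: tastes.* Put $u_0=e$. At the end of round $t$, the number of open commodities equals $e\cdot\tilde\psi$ plus the left side of (12). By (12) and (13) it is at most

$$\lambda^{t+1}n+n^{-2}+\frac{\eta n}{50}\le\Big(1+\frac\eta{40}\Big)\lambda^{t+1}n .$$

The right side is at most $n$ and decreases with $t$, and the set of open commodities only shrinks. We can therefore choose $u_{t+1}$ such that

$$0\le u_{t+1}\le u_t,\qquad u_{t+1}(j)=1\ \text{ for open }j,\qquad e\cdot u_{t+1}=\Big(1+\frac\eta{40}\Big)\lambda^{t+1}n .$$

Put $\nu_{t+1}=u_{t+1}/(e\cdot u_{t+1})$. For $t\ge1$ we get $\lambda\nu_{t+1}=u_{t+1}/(e\cdot u_t)\le\nu_t$, as step (iii) requires. Also $\nu_T\le e/(0.9n)$.

Finally, $\tilde\psi$ vanishes on closed commodities, so $\tilde\psi\cdot u_T=e\cdot\tilde\psi$. By (13) and Step 3,

$$\psi\cdot\nu_T\ge\Big(1-\frac1n\Big)\big(\tilde\psi\cdot\nu_T-n^{-3}\big)\ge1-\frac\eta{40}-\frac2n\ge1-\frac\eta{30}.\qquad\square$$

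**Proof of Theorem 3:** Play the relay of Lemma 4 with $\pi=\eta/10$ and $\zeta=e/n$, and write $\nu=\nu_T$. We divide the final pool between two consumers. They will have equal incomes at $\hat p$ and very different incomes in equilibrium.

Let $\chi$ be a vertex of the polytope

$$\Big\{\chi\in[0,1]^n:\ \ (\chi-e/2)\circ\psi\perp\mathcal V_k,\ \ \chi\cdot\nu=1/2\Big\},$$

which contains $e/2$. At most $T+2$ coordinates of $\chi$ are fractional. Put

$$\psi''=\chi\circ\psi,\qquad\psi'=\psi-\psi'',\qquad\nu''=2\chi\circ\nu,\qquad\nu'=2\nu-\nu''.$$

Then $\nu'$ and $\nu''$ are probability vectors, and $\psi'\cdot v=\psi''\cdot v$ for $v\in\mathcal V_k$. For $a,b\in[0,1]$ we have $1-ab\le(1-a)+(1-b)$. Hence, for $C_3$ large,

$$1-\psi''\cdot\nu''\le2(1-\psi\cdot\nu)+2\sum_j\nu(j)\chi(j)\big(1-\chi(j)\big)\le\frac\eta{15}+\frac{T+2}{1.8n}\le\pi . \tag{14}$$

Let $P$ be obtained from $P_k$ by replacing its last term $\nu(\phi_k+\psi)^T$ with

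$$\nu'\phi_k^T+\Big[\Big(1-\frac\eta\lambda\Big)\nu'+\frac\eta\lambda\nu''\Big]\psi'^T+\nu''\psi''^T .$$

Let $v\in\mathcal V_k$ and $a=(\phi_k+\psi)\cdot v$. By (4), the endowments $\phi_k,\psi',\psi''$ have values $\eta a$, $\lambda a/2$ and $\lambda a/2$ at $v$. The new term thus maps $v$ to $a(\nu'+\nu'')/2=a\nu$, as the old one did.

So all reports are correct for $A=(1-\pi)P+\pi ee^T/n$. This is the matrix of a fully connected economy with $k+4$ consumers, and $\pi(A)\ge\pi=1/(100T)$.

Let $a'=\psi'\cdot p^*$ and $a''=\psi''\cdot p^*$. We have $e\cdot\psi''=\lambda^Tn/2\ge0.45n$ and $(1-\pi)^2\ge1-2\pi\ge\lambda$. From $p^*=Ap^*$ and (14),

$$a''\ge(1-\pi)^2\Big(a''+\frac\eta\lambda a'\Big)+0.45\pi\ge(1-2\pi)a''+\eta a'+0.45\pi .$$

Thus $a''\ge5a'+0.225$. Since $\hat p\in\mathcal V_k$ and the entries of $\psi''-\psi'$ lie in $[-1,1]$,

$$\|\hat p-p^*\|_1\ge(\psi''-\psi')\cdot(p^*-\hat p)=a''-a'>\frac15 .$$

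The bound on $Z(\hat p)$ follows from (2). $\square$

**Proof of Lemma 5:** Maximize $\theta$ over $(\theta,\hat a,f)$ subject to

$$\Gamma\hat a=\Gamma a,\qquad0\le f\le\hat a,\qquad f\le\theta e,\qquad e\cdot f=g\theta .$$

The point $(0,a,0)$ is feasible. The feasible set is compact, since $e^T$ is a row of $\Gamma$. Take an optimal solution and put $b=\hat a-f$. Then $\tau=g\theta$ and $\|f\|_2\le\tau/\sqrt g$.

Let $y$ be either $a$ or $\hat a$. For every $\theta'>\theta$ we have $\sum_j\min\{y(j),\theta'\}<g\theta'$. Otherwise a scaled-down copy of this truncated vector would make $\theta'$ feasible. Letting $\theta'\downarrow\theta$, we see that fewer than $g$ entries of $y$ exceed $\theta$, and that the other entries sum to at most $\tau$.

Hence $h=a-\hat a$ has $1$-norm at most $2\tau$ outside a set of at most $2g$ coordinates. By (7),

$$\|h\|_1\le\sqrt{2g}\,\|h\|_2+2\tau\le\tfrac12\|h\|_1+2\tau .$$

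So $\|h\|_1\le4\tau$, and (7) gives $\|h\|_2\le\sqrt2\,\tau/\sqrt g$. The claim follows from $a-b=h+f$. $\square$

**Proof of Lemma 6:** We may assume $\|b\|_2=1$. Put $q_1=b$. Given orthonormal $q_1,\dots,q_i$, let $h_i$ be the distance from $Fq_i$ to their span.

If $h_i=0$, this span is invariant under $F$ and contains the exact solution, which we can then compute. Otherwise let $q_{i+1}$ be the normalized component of $Fq_i$ orthogonal to the span.

After $t$ products, choose $y$ in the span of $q_1,\dots,q_t$ with the least residual. Write $D=I-F$. The residual is the distance from $q_1$ to the span of $Dq_1,\dots,Dq_t$, which is the ratio of volumes

$$\frac{\operatorname{vol}(q_1,Dq_1,\dots,Dq_t)}{\operatorname{vol}(Dq_1,\dots,Dq_t)}.$$

The vectors in the numerator are triangular in the basis $q_1,\dots,q_{t+1}$, so their volume is $h_1\cdots h_t$. Since $\sum_ih_i^2\le\rho$, this is at most $(\rho/t)^{t/2}$.

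The denominator is at least the product of the $t$ smallest singular values of $D$. At most $4\rho$ singular values of $F$ exceed $1/2$, so at most $4\rho$ singular values of $D$ are below $1/2$. Each of these is at least $1/K$. The denominator is therefore at least $K^{-4\rho}2^{-t}$. $\square$

**Proof of Theorem 5:** The mechanism maintains a number $\delta$ and a vector $w>0$ with

$$Aw\le(1+\delta/2)\,w,\qquad\frac{\max_jw(j)}{\min_jw(j)}\le\frac{15n}\varepsilon . \tag{15}$$

It starts with $\delta=2n$ and $w=e$. While $\delta>\varepsilon$, it runs a stage that halves $\delta$. There are $O(\log(n/\varepsilon))$ stages.

The output is $\hat p=w/(e\cdot w)$. By (15) and (1), $x(\hat p)\le(1+\varepsilon/2)e$. The entries of $A\hat p-\hat p$ sum to zero, so $Z(\hat p)$ is twice the sum of the positive ones. This is at most $\varepsilon$.

It remains to carry out one stage with $O(\sqrt n\log n\log(n/\varepsilon))$ observations.

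*Step 1: a model of the economy.* Let $W=\operatorname{diag}(w)$ and $\tilde A=W^{-1}AW$. Then $\tilde A\ge0$ and $\tilde Ae\le(1+\delta/2)e$. With $O(g\log n)$ observations we obtain $\tilde A\Gamma^T$, that is, $\Gamma a$ for every row $a^T$ of $\tilde A$.

Apply Lemma 5 to each row. We get a known matrix $B\ge0$ and a vector $\tau=(\tilde A-B)e\ge0$, such that row $j$ of $\tilde A-B$ has Euclidean norm at most $3\tau(j)/\sqrt g$.

Put $Q=(1+\delta)I-B$. The row sums of $B$ are at most $1+\delta/2$, so the Neumann series gives $Q^{-1}\ge0$ and $\|Q^{-1}\|_\infty\le2/\delta$. Moreover $Qe\ge\tau$, and hence $Q^{-1}\tau\le e$. Define

$$F=Q^{-1}(\tilde A-B).$$

By the triangle inequality, row $j$ of $F$ has Euclidean norm at most $3(Q^{-1}\tau)(j)/\sqrt g\le3/\sqrt g$. Therefore, however small $\delta$ is,

$$\|F\|_F^2\le9n/g\le9\sqrt n . \tag{16}$$

A product with $F$ costs one observation.

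*Step 2: solving a shifted system.* Let $L=(1+\delta)I-A$. Since $A$ is column-stochastic, $\|L^{-1}\|_1\le1/\delta$. We have

$$L=WQ(I-F)W^{-1}.$$

Recall (15) and $\varepsilon<\delta\le2n$. The condition numbers of $W$ and $Q$ are bounded by a fixed power of $n/\varepsilon$. So is the norm of $(I-F)^{-1}=W^{-1}L^{-1}WQ$.

Given $r$, apply Lemma 6 to the system $(I-F)y'=Q^{-1}W^{-1}r$, with $\rho=9\sqrt n$ as in (16). For $t\ge16\rho$ the relative residual is at most $K^{4\rho}2^{-t}$. So $t=O(\sqrt n\log(n/\varepsilon))$ products make it smaller than any fixed power of $\varepsilon/n$. For a suitable power, $y=Wy'$ satisfies

$$\|r-Ly\|_1\le\tfrac18\|r\|_1 . \tag{17}$$

*Step 3: reducing the shift.* Let $L'=(1+\delta/4)I-A=L-\frac34\delta I$. If $y$ satisfies (17), then $\delta\|y\|_1\le\|Ly\|_1\le\frac98\|r\|_1$. Consequently

$$\|r-L'y\|_1\le\Big(\frac18+\frac34\cdot\frac98\Big)\|r\|_1=\frac{31}{32}\|r\|_1 .$$

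Start from $w'=0$. Repeatedly compute $r=e-L'w'$, find $y$ by Step 2, and add $y$ to $w'$. After $O(\log n)$ repetitions $\|r\|_1\le1/2$, so that

$$\tfrac12e\le L'w'\le\tfrac32e .$$

The Neumann series gives $(L')^{-1}\ge I/(1+\delta/4)$ entrywise. Hence $w'\ge e/(2+\delta/2)>0$. Since $L'w'\ge0$, we have $Aw'\le(1+\delta/4)w'$. Summing the coordinates of $L'w'$ gives $e\cdot w'\le6n/\delta$.

The ratio of any two coordinates of $w'$ is thus at most $3n+12n/\delta\le15n/\varepsilon$. So (15) holds for $w'$ and $\delta/2$, and the stage has used $O(\sqrt n\log n\log(n/\varepsilon))$ observations. $\square$
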